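# ONE QUBIT, BOUNDED OR EXPONENTIAL CLASSICAL COST: A GENERIC MEMORY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## Abstract

How much classical memory does a given qubit generator replace? We study instruments with one invertible Kraus operator per symbol, and call one *universal* if its products are dense in $PSL_2(\mathbb R)$ or $PSL_2(\mathbb C)$. For every algebraic universal instrument, and for almost every universal instrument, a hidden Markov model needs $\Theta(\min\{n,\log(n/\varepsilon),\log(1/\eta)\})$ bits to match $n$ symbols within total variation $\varepsilon\le1/2$ at depolarizing rate $\eta\le 1/2$. For these instruments, exact noiseless simulation takes $2^{\Theta(n)}$ states, and every $N$-state model has error at least $N^{-O(1)}$ after $O(\log N)$ symbols. Every universal instrument, without exception, needs $\exp(n^{\Omega(1)})$ states for exact noiseless simulation. The constants depend on the instrument, and the lower bounds allow time-dependent classical transitions. For noiseless binary real instruments with positive determinants and a full-rank initial state, a dichotomy follows outside a null set. If all Kraus products have real eigenvalues, one finite classical model is exact at every length. Otherwise the cost is exponential.

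## 1 Introduction

Given one particular qubit generator, how many classical states does it take to match it? Anonymous (2027) certify that several qubits beat every two-state hidden Markov model (HMM). They leave open what can be certified at larger budgets, where an exact separation might conceal a negligible approximation error. Specially designed qubits are known to have no finite classical model (Fanizza et al., 2024). Neither result says what a typical instrument costs.

We answer this for almost every binary real instrument whose two Kraus operators have positive determinant, started in a full-rank state. The exact classical cost is either bounded or exponential in the horizon. It is exponential precisely when some word satisfies

$$(\operatorname{tr}K_w)^2<4\det K_w .$$

Exponential is the largest possible order, since a classical model can simply store its whole output.

The hard side extends to all finite alphabets and to complex qubits. For universal instruments that are algebraic or lie outside a null set, we determine the classical memory in bits up to constant factors, jointly in horizon, accuracy and noise. Their approximation margins are inverse polynomial in the state budget. This class contains both noiseless constructions of Anonymous (2027).

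The argument starts from their observation that one piece of classical dynamics must serve every past and future context. They apply it to the middle words $\emptyset,0,00$ and obtain a linear recurrence. We apply it to exponentially many middle words and use nonnegativity. A prefix and a suffix together encode a point in the plane, and a middle word encodes a line. After rescaling, the qubit's probability is their squared vertical distance. No small nonnegative model can approximate that table well.

The bounds are asymptotic. They do not improve numerical floors at three or four states.

## 2 Qubit laws and their classical cost

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\Sigma$ be a finite alphabet containing $0$ and $1$. An *instrument* is a family $K_y\in GL_2(\mathbb F)$, $y\in\Sigma$, with $\sum_yK_y^*K_y=I$. For a density matrix $\rho$ over $\mathbb F$, its length-$n$ law is

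$$p_n(w)=\operatorname{tr}(K_w\rho K_w^*),\qquad K_w=K_{w_n}\cdots K_{w_1}.$$

At depolarizing rate $\eta$, the law $p_{n,\eta}$ is obtained by iterating

$$\mathcal M_y(\sigma)=(1-\eta)K_y\sigma K_y^*+\eta\operatorname{tr}(K_y\sigma K_y^*)\,I/2 .$$

Instruments form an open subset of full measure in the connected analytic manifold of isometries $\mathbb F^2\to\mathbb F^{2|\Sigma|}$. "Almost every" refers to its invariant measure. An instrument is *algebraic* if each $K_y$ is a scalar multiple of a matrix with algebraic entries.

Put $G=PSL_2(\mathbb F)$. Let $\Gamma\subset G$ be the semigroup of projective classes of the $K_w$, keeping only positive determinants when $\mathbb F=\mathbb R$. The instrument is *universal* if $\Gamma$ is dense in $G$. Write $\Gamma(L)$ for the classes of words of length at most $L$.

A *clocked* $N$-state HMM has law

$$q(w)=\pi B^{(1)}_{w_1}\cdots B^{(n)}_{w_n}\mathbf 1,\qquad B^{(t)}_y\ge0,\quad \sum_yB^{(t)}_y\mathbf 1=\mathbf 1,$$

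where $\pi$ is any probability row. It is *homogeneous* if the matrices do not depend on $t$. Let $S(n,\varepsilon,\eta)$ be the least number of states of a homogeneous HMM with $\mathrm{TV}(p_{n,\eta},q)\le\varepsilon$. Define $S_{\rm clk}\le S$ likewise for clocked models.

Logarithms have base two, and $P_q(w)$ denotes a prefix probability. Unless stated otherwise, constants depend only on the instrument.

**Theorem 1 (a floor at every budget).** There is an absolute constant $A\ge1$ with the following property. For every universal instrument there is $C$ such that, for all $\rho$, all $N\ge2$ and every clocked $N$-state law $q$,

$$n\ge C(\log N)^A\quad\Longrightarrow\quad \mathrm{TV}(p_n,q)\ge 2^{-C(\log N)^A}.\tag{1}$$

One can replace $A$ by $1$ for every algebraic universal instrument and for almost every universal instrument.

Call a universal instrument *regular* if (1) holds with exponent $1$. Its floor is then $N^{-C}$ at horizon $C\log N$.

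**Theorem 2 (horizon, accuracy and noise).** For $n\ge1$ and $\varepsilon,\eta\in[0,1/2]$, put

$$m=\min\{n,\ \log(n/\varepsilon),\ \log(1/\eta)\},$$

with $\log(1/0)=\infty$. Every regular instrument has constants $c,C>0$ such that, for all $\rho$,

$$c\,m\le\log(2S_{\rm clk})\le\log(2S)\le C\,m.\tag{2}$$

Every universal instrument satisfies (2) with $c\,m^{1/A}$ on the left.

**Theorem 3 (two phases).** Let $\mathbb F=\mathbb R$, $\Sigma=\{0,1\}$ and $\eta=0$. For almost every instrument with $\det K_0>0$ and $\det K_1>0$, exactly one of the following holds.

- **(a)** Every word satisfies $(\operatorname{tr}K_w)^2\ge4\det K_w$. For each positive definite $\rho$, one finite homogeneous HMM generates $p_n$ for all $n$.
- **(b)** Some word satisfies $(\operatorname{tr}K_w)^2<4\det K_w$. The instrument is regular, so for every $\rho$ its exact cost is $2^{\Theta(n)}$ states, with or without a clock.

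Both cases have positive measure.

## 3 A floor from middle words in context

### 3.1 Squared distances to lines need many nonnegative terms

Let $Q=[1,2]\times[0,1]$. A pair $(a,b)\in Q$ represents the line $y=ax+b$.

**Proposition 4 (points against lines).** Let $\mathcal L\subset Q$ be a Borel set of area at least $\mu>0$. Let

$$T(x,y;a,b)=\sum_{r=1}^R\varphi_r(x,y)\,\psi_r(a,b),$$

with nonnegative Borel factors on $[0,1]\times[0,4]$ and $\mathcal L$, respectively. Then

$$\sup\big|T-(ax+b-y)^2\big|>\Big(\frac{\mu}{3R}\Big)^{18}.$$

*Proof.* Put $s=\mu/R\le1$, $d=(s/2)^4$ and $\tau=(s/2)^9$. Suppose the error is at most $(s/3)^{18}$. Then $T\le17$ everywhere, and $T\ge d^2/2$ whenever $y=ax+b+d$. At each such point some term is at least $d^2/(2R)\ge\tau$. Hence one index $r$ satisfies

$$\varphi_r(x,ax+b+d)\,\psi_r(a,b)\ge\tau$$

on a subset $Z\subset[0,1]\times\mathcal L$ of volume at least $s$.

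Rescale this term so that $\sup\psi_r=1$. Then $\varphi_r\le17$. Set $P=\{\varphi_r\ge\tau\}$ and $H=\{\psi_r\ge\tau/17\}$. Every point of $Z$ has $(x,ax+b+d)\in P$ and $(a,b)\in H$. On $P\times H$ we have $T\ge\tau^2/17>(s/3)^{18}$, so no line of $H$ passes through a point of $P$.

Define $h_x(y)=1_P(x,y+d)-1_P(x,y)$. The preceding facts give

$$s\le\int_H\int_0^1h_x(ax+b)\,dx\,da\,db.$$

Apply Cauchy–Schwarz and enlarge $H$ to $Q$. This yields

$$s^2\le\int_0^1\!\!\int_0^1J(x,x')\,dx\,dx',\qquad J(x,x')=\int_Qh_x(ax+b)\,h_{x'}(ax'+b)\,da\,db.$$

The integral of $h_{x'}$ over any interval has modulus at most $d$, because the two translates cancel except at the ends. Replace the variable $b$ by $u=ax+b$, which ranges over an interval of length at most $2$. For fixed $u$, the admissible slopes form an interval and the second factor is $h_{x'}(u+a(x'-x))$. Therefore $|J|\le2d/|x-x'|$. Also $|J|\le1$, so $|J|\le\sqrt{2d/|x-x'|}$. Integration gives

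$$s^2\le\tfrac83\sqrt{2d}<4\sqrt d=s^2,$$

a contradiction. □

### 3.2 Reading points and lines from a qubit law

Fix a left-invariant Riemannian metric on $G$ and a sufficiently small open ball $U$ around the identity. Call $(\delta,L)$ *rich* if $L\ge\log(1/\delta)$ and the $\delta$-neighborhood of $\Gamma(L)\cap U$ has Haar measure at least $\delta^{1/40}$.

**Proposition 5 (transfer to the law).** Every universal instrument has constants $C,\delta_*>0$ with the following property. Suppose $(\delta,L)$ is rich, $\delta\le\delta_*$ and $NL\le\delta^{-1/80}$. Then $\mathrm{TV}(p_n,q)\ge2^{-CL}$ for all $\rho$, all $n\ge CL$ and every clocked $N$-state law $q$.

*Proof sketch.* A prefix prepares approximately the vector $(x,1)$. A middle word applies approximately the map $x\mapsto ax+b$. A suffix tests the result against $y$. Classically, the middle word meets its context only through the hidden states at its two ends. This gives $O(N^2L^2)$ nonnegative terms, and Proposition 4 applies. Appendix A gives the complete proof.

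## 4 What universality supplies

Density provides words near every group element, but does not bound their length. The next result supplies that bound.

**Proposition 6 (short rich families).** For every universal instrument there are $\delta_0\in(0,1)$ and rich pairs $(\delta_j,L_j)$ with $\delta_j=\delta_0^{2^j}$ and

$$L_j=O\big((\log(1/\delta_j))^A\big),$$

where $A$ is absolute. For every algebraic universal instrument, and almost every universal instrument, one can take $L_j=O(\log(1/\delta_j))$.

*Proof sketch.* A product theorem turns a set of positive dimension into one of nearly full dimension using boundedly many products. Squaring the scale repeatedly gives the first assertion. For the second, we construct more separated words than a ball in $G$ has room for at unit scale. Their separation comes from a valuation in the algebraic case and from a parameter derivative in the generic case. Appendix B gives the complete proof.

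*Proof of Theorem 1.* Take the least $j$ with $\delta_j\le\delta_*$ and $NL_j\le\delta_j^{-1/80}$. Since $L_j\le\delta_j^{-1/160}$ for all large $j$, this choice has $\log(1/\delta_j)=O(\log N)$. Apply Propositions 5 and 6. □

## 5 The memory law and the two phases

We use the standard cone construction (Dharmadhikari, 1963). Suppose a finite set $\mathcal S$ of trace-one Hermitian matrices contains $\rho$, and

$$\mathcal M_y(\sigma)=\sum_{\sigma'\in\mathcal S}B_y(\sigma,\sigma')\,\sigma',\qquad B_y\ge0,\quad\sigma\in\mathcal S.\tag{3}$$

Taking traces shows that the $B_y$ define a homogeneous HMM. Iterating (3) shows that it generates the qubit law exactly at every length.

### 5.1 Proof of Theorem 2

*Lower bound.* Fix a clocked model with at most $N$ states, where $N\ge2$. Put $\ell=\lceil C(\log N)^A\rceil$ and $\Delta=2^{-\ell}$, using exponent $1$ for a regular instrument. Suppose $n\ge\ell$ and $\ell\eta\le\Delta/2$.

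Divide the output into blocks of length $\ell$. Condition on any past that has positive probability under both laws. The next classical block has a clocked $N$-state law. The next quantum block comes from the same instrument with another initial state, and noise changes its law by at most $\ell\eta$. By Theorem 1, the two conditional laws are at distance at least $\Delta/2$.

Their affinity $\sum_w\sqrt{p(w)q(w)}$ is thus at most $\sqrt{1-\Delta^2/4}\le e^{-\Delta^2/8}$. Sum over blocks from last to first. Since $\lfloor n/\ell\rfloor\ge n/(2\ell)$ and TV is at least one minus the affinity,

$$\mathrm{TV}(p_{n,\eta},q)\ge1-\exp\!\big(-n\Delta^2/(16\ell)\big).$$

Error at most $\varepsilon\le1/2$ therefore forces one of

$$n<\ell,\qquad 1/\eta<2\ell\,2^\ell,\qquad n/\varepsilon\le32\ell\,4^\ell.$$

In each case $m=O(\ell)$, as required.

*Upper bound.* Three homogeneous models suffice.

1. Storing the output so far is exact and uses at most $|\Sigma|^n$ states.
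2. Take an $(\varepsilon/n)$-net of density matrices in trace distance that contains $\rho$. It has $O((n/\varepsilon)^3)$ points. Emit with the quantum probabilities and round the updated state to the net. Each rounding changes the remaining law by at most $\varepsilon/n$, so the total error is at most $\varepsilon$.
3. Take a $\sqrt\eta$-net of the Bloch sphere. It has $O(1/\eta)$ points, and its convex hull contains the ball of radius $1-\eta$. Together with $\rho$ it satisfies (3), giving an exact model. □

The lower bound uses only that noise changes an $\ell$-symbol block by $O(\ell\eta)$. It therefore also holds for the dephasing and report flips of Anonymous (2027).

### 5.2 One rotation is enough

Call a real matrix *elliptic* if its eigenvalues are not real.

**Proposition 7 (a finite test for universality).** A real instrument is universal if some $K_w$ is elliptic of infinite projective order and fails to commute with some $K_{w'}$ of positive determinant.

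*Proof.* The closure of $\Gamma$ contains a circle group $O$ conjugate to $PSO(2)$ and an element $g\notin O$. The Cartan decomposition gives $g^{-1}\in OgO$. Hence the closure contains the closed group generated by $O$ and $g$. Its Lie algebra contains two distinct elliptic lines. No proper subalgebra of $\mathfrak{sl}_2(\mathbb R)$ does, so this group is $G$. □

*Proof of Theorem 3.* Avila et al. (2010, Theorems 2.2, 3.2 and 3.3) show that every pair in $SL_2(\mathbb R)^2$ has at least one of three properties:

1. Some product is elliptic.
2. There is a *multicone*: a nonempty finite union $M\subset\mathbb{RP}^1$ of open intervals with disjoint closures, such that $\overline M\ne\mathbb{RP}^1$ and both matrices map $\overline M$ into $M$.
3. Some nonempty product has trace $\pm2$, or the matrices share an eigendirection.

Apply this to $K_y/\sqrt{\det K_y}$.

For each nonempty $w$ and constant $c$, the analytic function $(\operatorname{tr}K_w)^2-c\det K_w$ is not identically zero. Indeed, when both operators are $1/\sqrt2$ times rotation by $t$, the ratio $(\operatorname{tr}K_w)^2/\det K_w$ equals $4\cos^2(|w|t)$. The function $\det(K_0K_1-K_1K_0)$ is nonzero at

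$$K_0=\frac15\begin{pmatrix}3&0\\0&4\end{pmatrix},\qquad K_1=\frac1{25}\begin{pmatrix}12&-12\\16&9\end{pmatrix}.\tag{4}$$

So outside a null set, property 3 fails, every elliptic word has infinite projective order, and $K_0,K_1$ do not commute.

Suppose some word is elliptic. Its centralizer is commutative, so it fails to commute with $K_0$ or $K_1$. Proposition 7 gives universality. After removing another null set, Theorems 1 and 2 give (b).

Otherwise there is a multicone. For each component $i$, choose endpoint vectors $b_{i1},b_{i2}$ whose positive combinations represent that component. Between the corresponding bases, each $K_y$ acts by a strictly positive matrix, up to sign. The cone generated by

$$\mathcal S_0=\{b_{i1}b_{i1}^{\mathsf T},\ b_{i2}b_{i2}^{\mathsf T},\ b_{i1}b_{i2}^{\mathsf T}+b_{i2}b_{i1}^{\mathsf T}\}_i$$

is therefore invariant under $\sigma\mapsto K_y\sigma K_y^{\mathsf T}$.

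In a long product of matrices from a finite strictly positive family, the rows become uniformly close to parallel, and so do the columns (Birkhoff, 1957). Nearly parallel positive vectors have positive inner product in any fixed positive definite form. So for some $k$, every word $w$ of length $k$ satisfies two conditions:

- $K_w\rho K_w^{\mathsf T}\in\operatorname{cone}(\mathcal S_0)$, by the statement about rows and $\rho>0$.
- $\operatorname{tr}(K_w\sigma K_w^{\mathsf T})>0$ for every $\sigma\in\mathcal S_0$, by the statement about columns.

The finite set

$$\{K_w\sigma K_w^{\mathsf T}:|w|=k,\ \sigma\in\mathcal S_0\}\ \cup\ \{K_w\rho K_w^{\mathsf T}:|w|<2k\}$$

then has positive traces and generates an invariant cone. After normalization it satisfies (3), which proves (a).

Finally, $K_1$ in (4) is elliptic. The instrument with operators $\frac1{10}\left(\begin{smallmatrix}7&\pm5\\ \pm1&5\end{smallmatrix}\right)$ has the multicone of slopes in $(-1/2,1/2)$. Both properties are open, so both cases have positive measure. □

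### 5.3 Explicit regular instruments

For a rational elliptic matrix, infinite projective order means $\operatorname{tr}^2/\det\notin\{0,1,2,3\}$. Proposition 7 thus applies to the following rational instruments. In each row the operators have positive determinants and do not commute. The values are rounded.

| Instrument | $(\operatorname{tr}K_0)^2/\det K_0$ | $(\operatorname{tr}K_1)^2/\det K_1$ |
|---|---|---|
| Equation (4) | 4.08 | 1.47 |
| Q11 of Anonymous (2027) | 0.77 | 0.02 |
| Q12 of Anonymous (2027) | 4.15 | 1.52 |

All three obey (2). In particular, Q11 and Q12 were certified against two states, but need $2^{\Theta(n)}$ for exact simulation.

For a complex example, apply a Hadamard gate, a $T$ gate, or the measurement $\{\operatorname{diag}(3,4)/5,\operatorname{diag}(4,3)/5\}$, each with probability $1/3$. Report the choice and any outcome. The closure of $\Gamma$ contains the maximal subgroup $PSU(2)$ and an element outside it. The Cartan argument of Proposition 7 again gives universality, so this algebraic instrument is regular.

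## 6 Relation to prior work

Anonymous (2027) supply the comparison against a whole classical class, the use of shared contexts, and the question about larger budgets. Monras & Winter (2014) separate quantum from finite classical realizations. Fanizza et al. (2024) do so with a qubit, and bound exact classical size under noise for one family. They suggest that growth at small noise is generic, and ask what happens when approximation is allowed. Theorem 2 addresses both points for regular instruments.

Galvão & Hardy (2003) show that a qubit can replace arbitrarily many bits in a task with inputs. Lumbreras et al. (2026) separate constructed quantum world models from all finite classical ones. Slim (2026) obtains a quadratic state separation through Hankel rank. Our results concern a fixed autonomous instrument, give matching orders in bits, and classify almost all members of a family.

Squared distances between points on a line have nonnegative approximations of logarithmic size (Ben-Tal & Nemirovski, 2001; Hrubeš, 2012). This is why we cut the sequence twice. Fournier et al. (2019) showed that nonnegative ranks at single cuts need not determine the size of a monotone program. The table in Proposition 4 is part of the slack matrix of the $3\times3$ semidefinite cone, whose exact lifts Fawzi (2019) studied. Passing from a nonnegative term to a rectangle follows Yannakakis (1991). The Cauchy–Schwarz step is an elementary form of the classical smoothing estimate for the Radon transform. Hatami et al. (2020) prove a related discrepancy bound for half-planes.

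Appendix B relies on He & de Saxcé (2021), following Bourgain & Yehudayoff (2013) and de Saxcé (2015). Its first step resembles inverse-free Solovay–Kitaev theorems (Bouland & Giurgică-Tiron, 2021). Boutonnet et al. (2017) prove a local spectral gap for dense algebraic groups, whereas we need statements about positive words. The valuation argument follows Tits (1972). The parameter argument uses the transversality method; Solomyak & Takahashi (2021) prove a related separation property for almost all positive matrices. Avila et al. (2010) provide the geometric classification behind Theorem 3.

## 7 Discussion

In the family of Theorem 3, almost every qubit is worth either a bounded number of classical bits or a number linear in the horizon. For regular instruments, finite accuracy and noise limit that number only through the logarithms in (2).

Several cases remain open. On the exceptional null set of universal instruments, we prove only a stretched-exponential bound. We do not classify nonuniversal instruments without a multicone, including those that generate discrete groups. The exhaustive dichotomy is proved only for binary real instruments with positive determinants.

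We have not computed the constants, and they should not be expected to be useful at experimental sizes. The results measure stored states. They imply no runtime advantage, since a computer can track a qubit's density matrix cheaply.

## A From words to the classical floor

For $g\in G$, let $\|g\|$ be the operator norm of a determinant-one representative. We take $U$ small enough that each of its elements has such a representative within $1/10$ of $I$.

**Lemma A.1 (coarse approximation).** Let $\Gamma$ be dense and let $V$ be a bounded open neighborhood of the identity. For every $g\in G$, both $gV$ and $Vg$ contain words of length $O_V(1+\log\|g\|)$.

*Proof.* Singular value decomposition gives $g=g_1\cdots g_k$, with $k=O(1+\log\|g\|)$ and every $g_i$ in the compact set $\Omega=\{h:\|h\|\le2\}$. By density and compactness, there is a finite subset of $\Gamma$ that meets $hV$ for every $h\in\overline V^{\,-1}\Omega$.

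Suppose $\gamma_1\cdots\gamma_{i-1}=g_1\cdots g_{i-1}u$ with $u\in V$. Choose $\gamma_i\in u^{-1}g_iV$ from that finite set. Then $\gamma_1\cdots\gamma_i\in g_1\cdots g_iV$. This proves the first claim by induction, and the second is symmetric. □

*Proof of Proposition 5.* We construct three families of words. All estimates are uniform in $\rho$.

*Middle words.* Let $E$ be the $\delta$-neighborhood of $\Gamma(L)\cap U$, and put $M_{a,b}=\left(\begin{smallmatrix}a&b\\0&1\end{smallmatrix}\right)$. Since $G$ is unimodular, Fubini's theorem gives

$$\int_G\operatorname{area}\{(a,b)\in Q:gM_{a,b}\in E\}\,dg=\operatorname{Haar}(E).$$

The integrand is supported in a fixed compact set. Some $g$ in that set therefore makes $\mathcal L=\{(a,b)\in Q:gM_{a,b}\in E\}$ have area $\mu\ge c\delta^{1/40}$. Fix a determinant-one representative of $g$. For each $(a,b)\in\mathcal L$, there is a word $v$ of length at most $L$ such that a scalar multiple of $K_v$ equals $gM_{a,b}+O(\delta)$.

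*Prefixes.* For $x\in[0,1]$ put $\xi=(x,1)^{\mathsf T}$. Let $R_1$ be a rotation taking $e_1$ to $\xi/|\xi|$. Let $R_2$ be the identity or a quarter turn, chosen so that $(R_2\rho R_2^*)_{11}\ge1/2$. Lemma A.1 gives a word $u$ of length $O(L)$ whose class is

$$R_1\operatorname{diag}(\delta^{-1},\delta)R_2u_0,\qquad u_0\in U.$$

We have $(R_2u_0\rho u_0^*R_2^*)_{11}\ge1/4$. Thus a positive multiple of $K_u\rho K_u^*$ equals $\xi\xi^*+O(\delta)$.

*Suffixes.* For $y\in[0,4]$ put $f=(1,-y)g^{-1}$. Its norm is bounded above and below. Choose a determinant-one unitary $R_3$ over $\mathbb F$ with first row $f/|f|$. Lemma A.1 gives a word $w$ of length $O(L)$ with class in $U\operatorname{diag}(\delta^{-1},\delta)R_3$. A positive multiple of $K_w^*K_w$ then equals $f^*f+O(\delta)$.

All choices can be made Borel: round $x$ and $y$ to a $\delta$-grid, and take the first suitable word. Since $fgM_{a,b}\xi=ax+b-y$, there are positive Borel functions $z_1,z_2,z_3$ with

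$$z_1(x)\,z_2(a,b)\,z_3(y)\,P_{p_n}(uvw)=(ax+b-y)^2+O(\delta).\tag{A.1}$$

Here $n\ge CL$ ensures that $uvw$ fits within the horizon. The singular values of the $K_y$ are bounded below, so each $z_i$ is at most $2^{O(L)}$.

*The classical table.* Write $B_v^{[t]}$ for the product of the classical matrices along $v$, starting after time $t$. Then

$$P_q(uvw)=\sum_{t,t',i,j}\Big[1_{|u|=t}\,(\pi B_u^{[0]})_i\,(B_w^{[t+t']}\mathbf 1)_j\Big]\Big[1_{|v|=t'}\,(B_v^{[t]})_{ij}\Big].$$

The first bracket depends only on $(x,y)$, and the second only on $(a,b)$. Thus $T=z_1z_2z_3P_q(uvw)$ has the form in Proposition 4, with $R=O(N^2L^2)=O(\delta^{-1/40})$.

Prefix probabilities differ by at most the TV distance. Proposition 4 and (A.1) therefore give

$$c\,\delta^{9/10}\le O(\delta)+2^{O(L)}\,\mathrm{TV}(p_n,q).$$

For small $\delta$, the term $O(\delta)$ is at most half the left side. Since $\delta\ge2^{-L}$, the result follows. □

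## B Short words at fine scales

Write $\nu=\dim_{\mathbb R}\mathbb F$ and $D=\dim G=3\nu$. Let $\operatorname{cov}(Y,r)$ be the least number of balls of radius $r$ that cover $Y$. The $\delta$-neighborhood of $Y\subset U$ has measure at least $c\delta^D\operatorname{cov}(Y,\delta)$. For small $\delta$ and $L\ge\log(1/\delta)$, richness therefore follows from

$$\operatorname{cov}(\Gamma(L)\cap U,\delta)\ge\delta^{-D+1/50}.\tag{B.1}$$

### B.1 From positive to nearly full dimension

We use He & de Saxcé (2021, Theorem 1.2), specialized to the simple group $G$.

**Product theorem.** If $U$ is small enough, then for every $\kappa>0$ there is $\epsilon_0>0$ such that the following holds for all small $\delta$. Suppose $Y\subset U$ satisfies:

1. $\operatorname{cov}(Y,\delta)<\delta^{-D+\kappa}$;
2. $\operatorname{cov}(Y,r)\ge\delta^{\epsilon_0}r^{-\kappa}$ for all $r\ge\delta$;
3. every proper closed connected subgroup is at distance more than $\delta^{\epsilon_0}$ from some point of $Y$.

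Then $\operatorname{cov}(YYY,\delta)\ge\delta^{-\epsilon_0}\operatorname{cov}(Y,\delta)$.

**Lemma B.1 (growth).** For $0<\kappa\le1/50$ there is $k_\kappa\ge4$, depending only on $\kappa$ and $G$, with the following property. Fix a universal instrument and $r_0>0$. There are $L_*$ and $\delta'>0$ such that, whenever $L\ge L_*$, $\delta\le\delta'$ and

$$\operatorname{cov}(\Gamma(L)\cap U,r)\ge r^{-\kappa}\qquad(\delta\le r\le r_0),$$

we have $\operatorname{cov}(\Gamma(k_\kappa L)\cap U,\delta)\ge\delta^{-D+\kappa}$.

*Proof.* Condition 2 holds for $Y=\Gamma(L)\cap U$ when $\delta$ is small.

For condition 3, consider the compact space of nonzero proper real subspaces of the Lie algebra $\mathfrak g$. Every proper closed connected subgroup fixes a point of this space: its own Lie algebra, or any point if the subgroup is trivial. Since $\mathfrak g$ is simple, $G$ fixes none. By density and compactness, there are $c>0$ and a finite subset of $\Gamma\cap U$ such that each point is moved at least $c$ by some member. That subset cannot lie arbitrarily close to a subgroup with a fixed point. So condition 3 holds for large $L$ and small $\delta$.

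The set $UUU$ is covered by finitely many sets $\gamma^{-1}U$ with $\gamma\in\Gamma$. Their number is fixed, and we may assume their word lengths are at most $L_*$. Left translation is an isometry. As long as condition 1 holds, the product theorem therefore gives

$$\operatorname{cov}(\Gamma(4L)\cap U,\delta)\ge\delta^{-\epsilon_0/2}\operatorname{cov}(\Gamma(L)\cap U,\delta).$$

Conditions 2 and 3 persist when $L$ increases. Condition 1 must fail within $\lceil2D/\epsilon_0\rceil$ repetitions. Take $k_\kappa=4^{\lceil2D/\epsilon_0\rceil}$. □

### B.2 Every universal instrument

Take $\kappa=1/50$. Choose $r_0<1$ so that $\operatorname{cov}(U,2r)\ge r^{-D+\kappa}$ for $r\le r_0$. Fix a small $\delta_0\le r_0$. Choose $L_0\ge\max\{L_*,\log(1/\delta_0)\}$ so that $\Gamma(L_0)\cap U$ is $\delta_0$-dense in $U$. Put $\delta_j=\delta_0^{2^j}$ and $L_j=k_\kappa^jL_0$.

We claim that $Y_j=\Gamma(L_j)\cap U$ satisfies (B.1) at scale $\delta_j$, and that $\operatorname{cov}(Y_j,r)\ge r^{-\kappa}$ on $[\delta_j,r_0]$. This holds for $j=0$. If it holds for $j$, then for $\delta_{j+1}\le r\le\delta_j$,

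$$\operatorname{cov}(Y_j,r)\ge\operatorname{cov}(Y_j,\delta_j)\ge\delta_j^{-2}\ge r^{-\kappa}.$$

Lemma B.1 at scale $\delta_{j+1}$ completes the induction. This proves the first assertion of Proposition 6, with $A$ the larger value of $\log k_{1/50}$ for the two fields.

For the second assertion it suffices, again by Lemma B.1, to find $\kappa,C>0$ with

$$\operatorname{cov}\big(\Gamma(C\log(1/r))\cap U,\ r\big)\ge r^{-\kappa}\quad\text{for all small }r.\tag{B.2}$$

We may decrease $\kappa$ to at most $1/50$.

### B.3 More words than volume

**Lemma B.2 (counting).** Let $\Gamma$ be dense. Suppose $h_1,\dots,h_M\in\Gamma$ satisfy $\|h_i\|^2\le\Lambda$ and $M\ge2\Lambda^\nu$. Suppose also that, for some $C$ and every $k$, the $M^k$ products of length $k$ are pairwise at distance at least $2^{-Ck}$. Then (B.2) holds for every neighborhood $U$ of the identity.

*Proof.* Choose a ball $V$ around the identity with $VV\subset U$. The quantity $\ln\|g\|^2$ is the distance by which $g$ moves the base point of hyperbolic $(\nu+1)$-space. Hence $\{g:\|g\|^2\le\Lambda^k\}$ is covered by $O(\Lambda^{\nu k})$ translates $gV$ with $\log\|g\|=O(k)$.

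One such translate contains at least $c2^k$ of the products. Multiply them on the left by a word in $Vg^{-1}$ of length $O(k)$, using Lemma A.1. This preserves distances and places them in $\Gamma(O(k))\cap U$. Taking $k$ proportional to $\log(1/r)$ gives (B.2). □

We build the $h_i$ from contractions. Let $G$ act by Möbius maps on $\mathbb F\cup\{\infty\}$, and let $\mathbb B=\{z\in\mathbb F:|z|\le1\}$. Put $\lambda=10^6$ and $J=512$. Choose at least $(\lambda/8)^\nu$ points $b_i$ with $|b_i|\le1/2$ and pairwise distances at least $4/\lambda$. Let $O_i$ be the open set of $h\in G$ satisfying

$$\|h\|^2<2\lambda,\qquad|h(z)-b_i|<\frac{3}{2\lambda},\qquad|h'(z)|<\frac2\lambda\qquad(z\in\mathbb B).$$

It contains $z\mapsto z/\lambda+b_i$. Its elements map $\mathbb B$ into itself, and the images for different $i$ are at least $1/\lambda$ apart.

We will choose words $h_{ij}\in O_i$ for $1\le j\le J$. Their number $M$ is at least $512(\lambda/8)^\nu\ge2(2\lambda)^\nu$. Only the separation required by Lemma B.2 remains to be proved. In a product, the image of $0$ already reveals the index $i$ of the leftmost factor. We need a second way to read $j$.

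### B.4 Algebraic instruments

Rescale the Kraus operators so that their entries are integers of a number field $\Bbbk\subset\mathbb F$. Choose distinct $e_l\in\Gamma$ tending to the identity.

The numbers $g_{ab}g_{cd}/\det g$ determine the projective class of $g$. For $g\in\Gamma$ they lie in a fixed ring of $S$-integers, where $S$ is a finite set of places containing the infinite ones. That ring is discrete in $\prod_{\mathfrak v\in S}\Bbbk_{\mathfrak v}$. So these numbers are unbounded along $e_l$ at some place $\mathfrak v$.

After rescaling and passing to a subsequence, $e_l$ converges over $\Bbbk_{\mathfrak v}$ to a rank-one matrix. Let $p$ be its range and $p'$ its kernel. The maps $e_l$ converge to the constant $p$, uniformly on compact subsets of $\mathbb P^1(\Bbbk_{\mathfrak v})\setminus\{p'\}$.

No nonzero homogeneous polynomial over $\Bbbk_{\mathfrak v}$ vanishes on all elements of $\Gamma$ in a nonempty open subset of $G$. Otherwise, expanding its coefficients in a $\Bbbk$-basis would give such a polynomial over $\Bbbk\subset\mathbb F$, contradicting density. We can therefore choose:

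- $\gamma_1,\dots,\gamma_J\in\Gamma$ close to the identity, with the points $\gamma_jp$ distinct;
- $g_i\in\Gamma$ close to $z\mapsto z/\lambda+b_i$, with $g_i\gamma_jp\ne p'$ for all $j$.

Take disjoint compact neighborhoods $D_j$ of the points $\gamma_jp$, small enough that every $g_iD_j$ avoids $p'$. For large $l$, the word $h_{ij}=\gamma_je_lg_i$ lies in $O_i$ and maps $\bigcup_{j'}D_{j'}$ into $D_j$. A product thus determines both indices of its leftmost factor. By induction, distinct index sequences of equal length give distinct projective classes.

Let $g,g'$ be the integral matrices of two such products of length $k$. The matrix $\operatorname{adj}(g)g'$ is not scalar. So an off-diagonal entry, or the difference of its diagonal entries, is a nonzero algebraic integer. All its conjugates have modulus at most $2^{O(k)}$, and its norm is a nonzero integer. Its own modulus is therefore at least $2^{-O(k)}$. The determinant of $\operatorname{adj}(g)g'$ has modulus at most $2^{O(k)}$. Hence $g^{-1}g'$ is at distance at least $2^{-O(k)}$ from the identity in $G$, and Lemma B.2 applies.

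### B.5 Almost every universal instrument

The function $\chi=\operatorname{tr}(K_0^2)^2/\det(K_0^2)$ is a ratio of analytic functions on the connected manifold of isometries. It is nonconstant, as scalar multiples of rotations show. So its differential is nonzero almost everywhere.

Fix a universal instrument $\theta_0$ where this differential is nonzero. Choose local coordinates $\theta=(t,s)$, with $t$ real and $\partial_t\chi(\theta_0)\ne0$. Regard each word representing an element of $\Gamma$ as a $G$-valued function $w(\theta)$. Define its *velocity* at $\theta_0$ by $X_w=(\partial_tw)w^{-1}\in\mathfrak g$. For group products, $X_{ww'}=X_w+\operatorname{Ad}(w)X_{w'}$.

**Lemma B.3 (fast words near the identity).** There are words $e_l$ with $e_l(\theta_0)\to1$ and $\|X_{e_l}\|\to\infty$.

*Proof.* Otherwise velocities are bounded for words in some neighborhood of the identity. Multiplying by finitely many fixed words shows that they are bounded over every compact subset of $G$. The closure of $\{(w(\theta_0),X_w)\}$ in $G\ltimes\mathfrak g$ is then a semigroup with a nonempty compact fiber over each $g\in G$.

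The fiber over the identity is a compact additive semigroup, so it is $\{0\}$. The fibers over $g$ and $g^{-1}$ multiply into it, so every fiber is a single point. The closure is therefore the graph of a continuous cocycle $G\to\mathfrak g$.

Such a cocycle is smooth. Whitehead's lemma gives $Y\in\mathfrak g$ with $X_w=Y-\operatorname{Ad}(w)Y$ for all $w$. Every word thus varies to first order by conjugation. Applied to the word $00$, this gives $\partial_t\chi(\theta_0)=0$, a contradiction. □

Pass to a subsequence along which the direction of $X_{e_l}$ converges. The limit is a nonzero vector field on $\mathbb P^1(\mathbb F)$. Center an affine coordinate at a point where it does not vanish, and rescale that coordinate. We can then arrange

$$X_{e_l}/V_l\to X,\qquad V_l\to\infty,\qquad|X(z)-1|\le10^{-6}\quad(z\in\mathbb B),$$

for suitable positive numbers $V_l$. This coordinate change is a fixed conjugation. It is bi-Lipschitz on $G$, so it does not affect the conclusion of Lemma B.2.

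Choose words $g_i$ with $g_i(\theta_0)\in O_i$, and set $h_{ij}=e_l^{\,j}g_i$. Their velocities are $V_l(jX+o(1))$. Fix a large $l$ and write $V=V_l$. By continuity, throughout some coordinate box $W$ around $\theta_0$,

$$h_{ij}(\theta)\in O_i,\qquad|\partial_th_{ij}(z)-jV|<V/10\quad(z\in\mathbb B).$$

For a sequence $\omega$ of $k$ index pairs, put $x_\omega(\theta)=h_{\omega_1}\cdots h_{\omega_k}(0)$. The chain rule and contraction give $|\partial_tx_\omega|\le2JV$. If $\omega_1=(i,j)$, a second use of the chain rule gives

$$|\partial_tx_\omega-jV|\le V/10+(2/\lambda)\,2JV\le V/5.$$

Now let $\omega,\omega'$ have length $k$ and different first pairs. If their $i$ indices differ, then $|x_\omega-x_{\omega'}|\ge1/\lambda$. Otherwise their $j$ indices differ, and $\operatorname{Re}\partial_t(x_\omega-x_{\omega'})$ has constant sign and modulus at least $3V/5$. In both cases, uniformly in $k,\omega,\omega'$,

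$$\operatorname{vol}\{\theta\in W:|x_\omega-x_{\omega'}|\le r\}=O(r).$$

Take $r_k=(2M^2)^{-k}$ and sum over the at most $M^{2k}$ pairs. By Borel–Cantelli, almost every $\theta\in W$ has $c(\theta)>0$ such that $|x_\omega-x_{\omega'}|\ge c(\theta)r_k$ for all $k$ and all these pairs.

This separates the group elements too. If $g$ is one of the products and $g'=gu$ with $u$ near the identity, contraction on $\mathbb B$ gives

$$|g(0)-g'(0)|\le|u(0)|=O(\operatorname{dist}(g,g')).$$

Common leftmost factors can be removed because the metric is left-invariant. Hence all products of length $k$ are pairwise at distance at least $2^{-O(k)}$, with a constant depending on $\theta$.

Lemma B.2 now gives (B.2) for almost every universal instrument in $W$. Countably many such boxes cover all universal instruments at which $\chi$ has nonzero differential. This completes the proof of Proposition 6. □
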